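# A Second Phase Transition in One-Round Distributed Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** One-round distributed principal component analysis (PCA) averages the leading eigenprojectors of $K$ machines. A spike below the local phase transition threshold is asymptotically orthogonal to the local eigenvectors and is usually regarded as lost. We determine exactly how much of it the average recovers in the Gaussian spiked model. A second phase transition occurs when $K$ is proportional to the dimension $p$. We find the limiting error of the average, together with the threshold and limiting error of the best possible aggregation rule. The average is optimal if all spikes are below the local threshold. If some lie above it and some below, the average is strictly suboptimal, and an explicit reweighting is optimal. For a single spike at the local threshold, the required number of machines has order $p^{1/3}$, and we find the limiting error there too.

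## 1 Introduction

When observations are stored on many machines, the simplest way to estimate a principal subspace is to run PCA on each machine and combine the answers. Fan et al. (2019) combine them by averaging the local eigenprojectors. Related rules align the local eigenvectors before averaging (Garber et al., 2017; Charisopoulos et al., 2021) or weight them by their eigenvalues (Bhaskara and Wijewardena, 2019). Their guarantees require large local samples. Cen et al. (2026) allow very small local samples, but they transmit the whole span of the local data and assume diverging spikes.

Li, Zhang and Zhou (2025) study the regime in which the dimension $p$ and the local sample size $n$ satisfy $p/n\to c$. A spike of strength $l$ is then visible on one machine only if $l>\sqrt c$ (Baik et al., 2005; Paul, 2007). Above this threshold they compute the asymptotic variance of the one-round estimator. Below it, they regard the eigenvector information as lost and turn to further rounds of communication.

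Their limits take $p\to\infty$ before $K\to\infty$. We ask what this order of limits hides. *How many individually uninformative eigenvectors does it take to recover the spike, and is averaging the best use of them?*

### 1.1 Problem Formulation

Each of $K$ machines holds $n$ independent observations from $N(0,\Sigma)$, where
$$\Sigma=I_p+\sum_{i=1}^r l_iu_iu_i^\top$$
and $U=(u_1,\dots,u_r)$ has orthonormal columns. Machine $k$ forms its sample covariance matrix $\tilde\Sigma_k$ and sends the $m$ leading eigenvectors $\tilde U_k=(\tilde u_1^k,\dots,\tilde u_m^k)$, with independent uniform signs. The usual choice is $m=r$.

An *aggregation rule* is any measurable map from these eigenvectors and all the local eigenvalues to a $p\times r$ matrix $\hat U$ with orthonormal columns. It may depend on $l_1,\dots,l_r$. Its loss is
$$L(\hat U)=\tfrac12\|\hat U\hat U^\top-UU^\top\|_F^2=\sum_{i=1}^r\big(1-\|\hat U^\top u_i\|^2\big).$$
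We call a spike *strong* if $l_i>\sqrt c$ and *weak* if $l_i<\sqrt c$.

### 1.2 Main Contributions and Notations

We obtain the limiting loss of the one-round estimator when $K\asymp p$ (Theorem 1), the exact limit of all aggregation rules with a rule attaining it (Theorem 2), and the corresponding results for a critical spike (Theorem 3). The main step is Proposition 1. It shows that, as far as the weak spikes are concerned, a local eigenvector can be replaced by one Gaussian observation with an amplified spike. The replacement holds in relative entropy, so it applies to order $p$ machines at once and to arbitrary rules.

Several ingredients come from earlier work. The variance of a single coordinate of a sample eigenvector was found by Paul (2007) for outlier eigenvectors and by Bloemendal et al. (2016) for edge eigenvectors. The latter authors already observed that edge eigenvectors lean towards subcritical spikes. The overlap formulas and optimal weights for PCA of heteroscedastic observations are due to Hong et al. (2023). We rederive the version we need, because our amplified spikes do not have the product form of their model. Theorem 3 builds on the eigenvalue limit of Bloemendal and Virág (2013). Bao and Wang (2022) describe a single critical eigenvector in the complex Wigner model.

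We write $\lambda_j(M)$ for the $j$-th largest eigenvalue of $M$, and $\mathrm{KL}$ for relative entropy. A sequence $\xi_p$ *converges exponentially* to $\xi$ if, for every $\varepsilon>0$, there is $\delta>0$ such that $\mathbb P(\|\xi_p-\xi\|>\varepsilon)\le e^{-\delta p}$ for large $p$. Constants $C$ do not depend on $p$.

## 2 Methodology

For positive weights $\alpha=(\alpha_1,\dots,\alpha_m)$, let
$$\hat\Sigma_\alpha=\frac1K\sum_{k=1}^K\sum_{a=1}^m\alpha_a\,\tilde u_a^k(\tilde u_a^k)^\top ,$$
with ordered eigenvectors $\hat u_1(\alpha),\hat u_2(\alpha),\dots$. The one-round estimator $\hat U^{(1)}$ consists of the first $r$ of them when $m=r$ and all weights equal one.

Put $\bar l_a=\max(l_a,\sqrt c)$, with $l_a=0$ for $a>r$. The $a$-th local eigenvalue and, for $a\le r$, the squared overlap of $\tilde u_a^k$ with $u_a$ converge to
$$\rho_a=(1+\bar l_a)\Big(1+\frac c{\bar l_a}\Big),\qquad q_a=\frac{1-c/\bar l_a^2}{1+c/\bar l_a}.$$
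For a weak spike $i$, define the *induced spikes*
$$\theta_{ai}=\frac{1+l_i}{(1-l_i/\bar l_a)^2}-1,\qquad b_{ai}=\frac{\theta_{ai}}{1+\theta_{ai}}. \tag{1}$$

### 2.1 Reweighted Aggregation

Remove the strong directions from $\tilde u_a^k$. The remainder has squared length about $1-q_a$, and its direction behaves like that of a Gaussian vector with spike $\theta_{ai}$ along $u_i$. In particular, the *error* of a strong eigenvector carries information about the weak spikes.

The Gaussian likelihood gives this remainder the weight $b_{ai}$, whereas the plain average gives it the weight $1-q_a$. Direct calculation shows that $b_{ai}/(1-q_a)=l_i\alpha_a^{(i)}/\{c(1+l_i)\}$, where
$$\alpha_a^{(i)}=\rho_a\Big\{1-\frac{1+l_i}{(1+\bar l_a)^2}\Big\}. \tag{2}$$
This suggests the following rule, in which $s$ is the number of strong spikes.

**Algorithm 1 (Reweighted one-round PCA).**

1. Compute the $s$ leading eigenvectors of $\hat\Sigma_\alpha$ with equal weights.
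2. For each $i=s+1,\dots,r$, compute $\hat u_i(\alpha^{(i)})$.
3. Return an orthonormal basis $\hat U^{\rm rw}$ of an $r$-dimensional space containing these vectors.

## 3 Theory

Table 1 summarizes the results for a single spike.

**Table 1.** The one-round estimator for $r=m=1$.

| Spike | Mean squared local overlap | Machines needed for a nonzero limiting overlap | Reference |
|---|---|---|---|
| $l>\sqrt c$ | order $1$ | one | Paul (2007); Li et al. (2025) |
| $l=\sqrt{p/n}+O(p^{-1/3})$ | order $p^{-1/3}$ | order $p^{1/3}$, with a smooth crossover | Theorem 3 |
| $l<\sqrt c$ | order $p^{-1}$ | order $p$, with a sharp threshold | Theorems 1 and 2 |

### 3.1 The Second Phase Transition

**Assumption 1.** The integers $0\le s<r$ and $m\ge\max(s,1)$ are fixed, as are the spikes $l_1>\dots>l_s>\sqrt c>l_{s+1}>\dots>l_r>0$. As $p\to\infty$, we have $p/n\to c\in(0,\infty)$ and $K/p\to\kappa\in(0,\infty)$.

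Write $U=(U_S,U_W)$ for the strong and weak directions. Let $E$ be the orthogonal complement of $U_S$, of dimension $d=p-s$. Almost surely there is a unique decomposition
$$\tilde U_k=U_SA_k+F_k(I_m-A_k^\top A_k)^{1/2}, \tag{3}$$
where $F_k$ is an orthonormal $m$-frame in $E$. Let $D_k$ consist of $A_k$ and the spectrum of $\tilde\Sigma_k$. Take an independent $m\times m$ standard Wishart matrix $\Gamma_k$ with $d$ degrees of freedom, and set $X_k=F_k\Gamma_k^{1/2}$. Then $F_k=X_k(X_k^\top X_k)^{-1/2}$.

**Proposition 1 (Gaussian replacement).** *Let $\mathcal N$ be the law of $m$ independent centered Gaussian vectors in $E$, the $a$-th having covariance $I_E+\sum_{i>s}\theta_{ai}u_iu_i^\top$. Under Assumption 1,*
$$\mathrm{KL}\big\{\mathcal L(D_k,X_k)\,\big\|\,\mathcal L(D_k)\otimes\mathcal N\big\}\to0.$$

For positive $\omega=(\omega_1,\dots,\omega_m)$ and $0<g<1/\max_a\omega_a$, put $h_a(g)=\omega_ag/(1-\omega_ag)$. Let $g_i$ be the unique solution of $\kappa\sum_a\theta_{ai}h_a(g_i)=1$, and define
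$$\Phi_i(\omega)=\frac{\{1-\kappa\sum_ah_a(g_i)^2\}_+}{1+\kappa\sum_a\theta_{ai}h_a(g_i)^2}. \tag{4}$$

**Theorem 1 (Limiting overlaps).** *Under Assumption 1, fix positive weights $\alpha$ and put $\omega_a=\alpha_a(1-q_a)$. Then, in probability,*
$$\sum_{j\le s}\{u_i^\top\hat u_j(\alpha)\}^2\to1\quad(i\le s),\qquad \{u_i^\top\hat u_j(\alpha)\}^2\to 1_{\{i=j\}}\Phi_i(\omega)\quad(s<i\le r,\ j\le r).$$
*In particular, $L(\hat U^{(1)})\to\sum_{i>s}\{1-\Phi_i(1-q_1,\dots,1-q_r)\}$.*

The function $\Phi_i$ vanishes for small $\kappa$ and tends to one as $\kappa\to\infty$. It is explicit when there is no strong spike.

**Corollary 1.** *Under Assumption 1 with $s=0$ and $m=r$, in probability,*
$$\|(\hat U^{(1)})^\top u_i\|^2\to\frac{(r\kappa\theta_i^2-1)_+}{r\kappa\theta_i^2+\theta_i},\qquad\text{where}\quad\theta_i=\frac{c(1+l_i)}{(\sqrt c-l_i)^2}-1 .$$

Thus a weak spike reappears in the one-round estimator once $K/p$ exceeds $1/(r\theta_i^2)$.

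### 3.2 Optimal Aggregation

For a weak spike $i$, let
$$\kappa_i^*=\Big(\sum_{a=1}^m\theta_{ai}^2\Big)^{-1}.$$
Set $R_i=0$ if $\kappa\le\kappa_i^*$. Otherwise let $R_i\in(0,1)$ be the unique solution of
$$\kappa(1-R_i)\sum_{a=1}^m\frac{\theta_{ai}^2}{1+R_i\theta_{ai}}=1. \tag{5}$$

**Theorem 2 (The limit of aggregation).** *Let Assumption 1 hold.*

1. *If $U$ is uniformly distributed, every aggregation rule satisfies $\limsup\mathbb E\|\hat U^\top u_i\|^2\le R_i$ for each $i>s$.*
2. *Algorithm 1 attains all these bounds: $L(\hat U^{\rm rw})\to\sum_{i>s}(1-R_i)$ in probability.*
3. *Let $m=r$. If $s=0$, then $\hat U^{(1)}$ also attains them. If $s\ge1$, its limiting overlap with each weak $u_i$ is strictly below $R_i$ for every $\kappa>\kappa_i^*$. This overlap remains zero on an interval $(\kappa_i^*,\kappa_i^*+\delta)$ with $\delta>0$.*

Since $m=s$ is allowed when $s\ge1$, the weak spikes can even be recovered from the strong local eigenvectors alone.

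**Remark 1 (Unknown spikes).** Part 2 remains true when consistent estimates of the $l_i$ are used in (2). They change each eigenvalue in the proof of Theorem 1 by a factor $1+o_p(1)$, so Lemma 1 gives the same overlaps.

### 3.3 Extension to a Critical Spike

The induced spike of an edge eigenvector diverges as $l_i\uparrow\sqrt c$, and a different scale takes over. Let $r=m=1$ and $M=(n^{-1/2}+p^{-1/2})^{-2/3}$, and suppose that
$$M\big(l\sqrt{n/p}-1\big)\to\tau\in\mathbb R. \tag{6}$$
By Theorem 1.1 of Bloemendal and Virág (2013), with their $w$ equal to $-\tau$, the variable $M^2(np)^{-1/2}\{\lambda_1(n\tilde\Sigma_k)-(\sqrt n+\sqrt p)^2\}$ converges in law. Let $\mathcal F_\tau$ be the limiting distribution function, and put
$$G(\tau)=\int_{\mathbb R}\{\mathcal F_0(x)-\mathcal F_\tau(x)\}\,dx .$$

**Theorem 3 (Critical spike).** *The function $G$ is finite and continuously differentiable, with $G'>0$. If $p/n\to c\in(0,\infty)$, (6) holds and $K/p^{1/3}\to\kappa\in(0,\infty)$, then, in probability,*
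$$(u_1^\top\hat U^{(1)})^2\to\frac{\kappa G'(\tau)}{(1+\sqrt c)^{1/3}+\kappa G'(\tau)}.$$
*For uniformly distributed $u_1$, no aggregation rule has a larger limiting mean squared overlap.*

## 4 Numerical Illustration

Table 2 evaluates the limiting formulas. It does not report simulations.

**Table 2.** The value of $K/p$ at which the weak spike reappears, for $m=r$.

| $c$ | Spikes | One-round estimator | Best rule |
|---|---|---|---|
| 1 | 0.25 | 0.67 | 0.67 |
| 1 | 0.5 | 0.04 | 0.04 |
| 9 | (90, 0.3) | 2.58 | 2.17 |

In the second row the spike is only half the local threshold, yet $K=p$ machines give a squared overlap of $0.8$.

The ratio between the last two columns can approach $r$. Take $s=r-1$, fix $l_r$, and let $c\to\infty$ and $l_{r-1}/c\to\infty$. Then $\theta_{ar}\to l_r$ for all $a$, and $1-q_a\to0$ for $a<r$. The two thresholds tend to $l_r^{-2}$ and $(rl_r^2)^{-1}$.

## 5 Discussion

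Crossing the local threshold changes the number of machines that one round needs, from order $1$ through $p^{1/3}$ to $p$. Pooled PCA has loss $O(1/K)$ throughout. Theorem 2 shows that no treatment of the transmitted eigenvectors and eigenvalues closes this gap, which supports the additional rounds proposed by Li et al. (2025).

Our proofs use Gaussian observations and equal noise eigenvalues. We have not treated other distributions, or a critical spike in the presence of other spikes.

## Appendix A: Proof of Theoretical Results

Facts 1–4 and Lemmas 1–3 are collected in Appendix B.

### A.1 Proof of Proposition 1

We drop the index $k$ and put $\beta_i=l_i/(1+l_i)$. Let $S$ be the compression of $\tilde\Sigma$ to $E$, and let $Y=\sqrt d\,F^\top U_W$, with columns $Y_i$. We condition on the data up to a rotation of $E$, bound the conditional density of $Y$ by a Gaussian density, and identify its covariance.

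**Step 1: conditioning.** Relative to the model without weak spikes, the local data have density proportional to $\exp(\frac n2\sum_{i>s}\beta_iu_i^\top Su_i)$. In that model we may write $(\tilde\Sigma,\tilde U)=(O\tilde\Sigma_0O^\top,O\tilde U_0)$. Here $O$ is Haar distributed among the orthogonal maps fixing $U_S$, and is independent of $\mathcal G=\sigma(\tilde\Sigma_0,\tilde U_0)$.

Tilting this joint law by the density realizes the true model. Then $D$ is $\mathcal G$-measurable, $F=OF_0$ and $S=OS_0O^\top$. Given $\mathcal G$, the density of $O$ is proportional to
$$\exp\Big(\frac n2\sum_{i>s}\beta_iv_i^\top S_0v_i\Big),\qquad v_i=O^\top u_i. \tag{7}$$

The conditional law of $F$ is invariant under orthogonal maps fixing $U$. Its density with respect to the uniform law on frames is therefore a function $f_{\mathcal G}(Y)$. By (7),
$$\log f_{\mathcal G}\le rn\|S\|/2. \tag{8}$$
The polar factor of a standard Gaussian matrix is uniform and independent of its Gram matrix. Hence $f_{\mathcal G}(Y)$ is also the conditional density of $X$ with respect to the standard Gaussian law. The corresponding density of $\mathcal N$ at $X=(x_1,\dots,x_m)$ is
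$$f_*(X)=\prod_{a,\,i>s}(1+\theta_{ai})^{-1/2}\exp\{b_{ai}(x_a^\top u_i)^2/2\}.$$
By convexity, the relative entropy in the proposition is at most
$$\mathbb E\log f_{\mathcal G}(Y)-\mathbb E\log f_*(X). \tag{9}$$

**Step 2: a Gaussian bound.** Let $\nu$ be the Marchenko–Pastur law with ratio $c$, and let $\rho_+=(1+\sqrt c)^2$. For $z>\rho_+$, the transform $T(z)=\int x(z-x)^{-1}\nu(dx)$ is the root in $(0,c^{-1/2})$ of
$$z=1+c+cT+1/T. \tag{10}$$
For $i>s$, put $z_i=(1+l_i)(1+c/l_i)>\rho_+$. Then $T(z_i)=l_i/c$ and $\int(z_i-x)^{-1}\nu(dx)=\beta_i/c$.

The matrix $S$ has only weak spikes. By Lemma 2 and Fact 1, $\lambda_1(S)$ converges exponentially to $\rho_+$, and $d^{-1}\operatorname{tr}(z-S)^{-1}$ converges exponentially to $\int(z-x)^{-1}\nu(dx)$ for each $z>\rho_+$. Define $\hat z_i>\lambda_1(S)$ by
$$C_i=\frac d{n\beta_i}(\hat z_i-S_0)^{-1},\qquad\operatorname{tr}C_i=d .$$
By monotonicity, $\hat z_i\to z_i$ exponentially. So, for a suitable constant $C_0$, the event $\mathcal E\in\mathcal G$ that every $C_i$ has spectrum in $[1/C_0,C_0]$ fails with exponentially small probability.

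Given $\mathcal G$, take independent vectors $w_i\sim N(0,C_i)$ and condition their Gram matrix to equal $dI$. The frame $(w_i/\sqrt d)$ then has density (7). By Lemma 3, on $\mathcal E$ the conditional density of $Y$ is at most
$$(1+o(1))\,\varphi_\Theta, \tag{11}$$
uniformly. Here $\varphi_\Theta$ is the density of independent columns $N(0,\Theta_i)$, and
$$\Theta_i=F_0^\top C_iF_0=\frac d{n\beta_i}F^\top(\hat z_i-S)^{-1}F .$$

**Step 3: the limit of $\Theta_i$.** We show that $\Theta_i\to\operatorname{diag}(1+\theta_{1i},\dots,1+\theta_{mi})$ in probability.

Write $\tilde u_a=U_S\xi_a+\eta_a$ with $\eta_a\in E$, and let $B$ be the projection of $\tilde\Sigma U_S$ onto $E$. The eigenvector equation gives
$$\{\lambda_a(\tilde\Sigma)-S\}\eta_a=B\xi_a. \tag{12}$$
By Lemma 2, $\lambda_a(\tilde\Sigma)\to\rho_a$. Also $\xi_a=\pm\sqrt{q_a}\,e_a+o_p(1)$ for $a\le s$, and $\xi_a=o_p(1)$ for $a>s$. In particular, the $a$-th column of $F$ is $\eta_a/\|\eta_a\|+o_p(1)$.

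For $a>s$, (12) implies $(\hat z_i-S)^{-1}\eta_a=\eta_a/(z_i-\rho_+)+o_p(1)$. Since $z_i-\rho_+=(\sqrt c-l_i)^2/l_i$, this gives the claimed $a$-th row and column.

For $a\le s$, we have $\eta_a=\pm\sqrt{q_a}(\rho_a-S)^{-1}Be_a+o_p(1)$. Given $S$, the columns $Be_a$ are independent with laws $N(0,(1+l_a)S/n)$. By concentration of Gaussian quadratic forms, the remaining off-diagonal entries vanish, and
$$(\Theta_i)_{aa}\to\frac c{\beta_i}\,\frac{\int x(\rho_a-x)^{-2}(z_i-x)^{-1}\nu(dx)}{\int x(\rho_a-x)^{-2}\nu(dx)}. \tag{13}$$
Partial fractions and (10) give
$$\int\frac{x\,\nu(dx)}{(\rho-x)(z-x)}=\frac{T(\rho)T(z)}{1-cT(\rho)T(z)}.$$
Differentiating in $\rho$ shows that the ratio of integrals in (13) equals $T(z_i)/\{1-cT(\rho_a)T(z_i)\}^2$. As $T(\rho_a)=1/l_a$, the limit in (13) is $(1+l_i)/(1-l_i/l_a)^2$, as required.

**Step 4: the entropy.** Put $J=\frac12\sum_{a,\,i>s}\{\theta_{ai}-\log(1+\theta_{ai})\}$.

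On $\mathcal E$, the bound (11) shows that the conditional law of $Y$ has uniformly Gaussian tails and is within $o(1)$ of $\varphi_\Theta$ in total variation. Hence $\mathbb E(Y_iY_i^\top\mid\mathcal G)=\Theta_i+o(1)$ on $\mathcal E$. Off $\mathcal E$ we use $\|Y\|_F^2\le rd$. Since $X^\top U_W=(\Gamma/d)^{1/2}Y$, Step 3 yields $\mathbb E(x_a^\top u_i)^2\to1+\theta_{ai}$. Therefore $\mathbb E\log f_*(X)\to J$.

For a uniform frame, $Y$ has density
$$c_d\det(I-Y^\top Y/d)^{(d-m-(r-s)-1)/2},\qquad c_d\to(2\pi)^{-m(r-s)/2}$$
(Eaton, 1989). Dividing (11) by this density, on $\mathcal E\cap\{\|Y\|_F^2\le d/2\}$ we get
$$\log f_{\mathcal G}(Y)\le\frac12\sum_{i>s}\big\{Y_i^\top(I-\Theta_i^{-1})Y_i-\log\det\Theta_i\big\}+\frac{\|Y\|_F^4}d+o(1).$$
The expectation of the right side over this event tends to $J$. The complementary event is exponentially unlikely, so by (8) it contributes at most $o(1)$. Thus (9) has limit superior at most zero. ∎

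### A.2 Proof of Theorem 1

Let $\mathbb P$ be the law of $(D_k,X_k)_{k\le K}$, and let $\mathbb Q=\{\mathcal L(D_1)\otimes\mathcal N\}^{\otimes K}$. Under both laws define $\tilde U_k$ by (3). Proposition 1 gives
$$\mathrm{KL}(\mathbb P\|\mathbb Q)=o(K)=o(p). \tag{14}$$
By Fact 2, it suffices to prove exponential convergence under $\mathbb Q$. All error terms below are meant in this sense, in operator norm.

Let $B$ be the $p\times mK$ matrix with columns $\sqrt{\alpha_a}\,\tilde u_a^k$, so that $BB^\top=K\hat\Sigma_\alpha$. The $K$ columns with index $a$ form *group* $a$. Write $B=U_S\mathcal A+B_E$, where the columns of $B_E$ lie in $E$. Let $\mathbf X=(X_1,\dots,X_K)$, and let $\Omega$ be the diagonal matrix equal to $\omega_a$ on group $a$.

By Lemma 2, Fact 1 and a union bound, uniformly in $k$,
$$X_k^\top X_k/p=I+o(1),\qquad (A_k)_{aa'}=1_{\{a=a'\}}\,\epsilon_{ak}\sqrt{q_a}+o(1),$$
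where $\epsilon_{ak}$ is the sign of $(A_k)_{aa}$. Also $\|\mathbf X\|\le C\sqrt p$ outside an exponentially unlikely event. It follows that
$$B_E=p^{-1/2}\mathbf X\Omega^{1/2}+o(1),\qquad\mathcal A=\mathcal A_0+o(\sqrt K).$$
Here row $a$ of $\mathcal A_0$ has entries $\epsilon_{ak}\sqrt{\alpha_aq_a}$ on group $a$ and is zero elsewhere.

The $s$ singular values of $\mathcal A$ have order $\sqrt K$, while $B_E$ is bounded. The Davis–Kahan theorem now proves the assertion for $i\le s$.

Let $\Pi$ and $\Pi_0$ project onto the kernels of $\mathcal A$ and $\mathcal A_0$, so that $\Pi=\Pi_0+o(1)$. For each $\delta\in(0,1)$,
$$B^\top B=\mathcal A^\top\mathcal A+B_E^\top B_E\succeq(1-\delta)\,\Pi B_E^\top B_E\Pi+(K/C-C/\delta)(I-\Pi).$$
Together with Cauchy interlacing, this gives, for fixed $j$,
$$\lambda_{s+j}(BB^\top)=\lambda_j\big(p^{-1}\mathbf X\Omega^{1/2}\Pi_0\Omega^{1/2}\mathbf X^\top\big)+o(1). \tag{15}$$
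Under $\mathbb Q$, the projector $\Pi_0$ is independent of $\mathbf X$ and removes one direction from each of the first $s$ groups. By Gaussian invariance within groups, the matrix on the right of (15) has the law in Lemma 2, with $K_a=K-1_{\{a\le s\}}$.

Fix $i>s$ and multiply $B$ on the left by $\exp(tu_iu_i^\top/2)$. This leaves $\mathcal A$ unchanged, so the first $s$ eigenvalues change by factors $1+o(1)$. In (15) it replaces $1+\theta_{ai}$ by $e^t(1+\theta_{ai})$. By Lemma 2, for small $|t|$ only the limit of the $i$-th eigenvalue of $BB^\top$ changes, and its logarithmic derivative at zero is $\Phi_i(\omega)$. Lemma 1 completes the proof. ∎

Corollary 1 follows by substituting $h_a(g_i)=1/(r\kappa\theta_i)$ in (4).

### A.3 Proof of Theorem 2

**The best weights.** Fix $i>s$ and write $h_a=h_a(g_i)$. For $R\ge0$, the Cauchy–Schwarz inequality gives
$$1=\Big(\kappa\sum_a\theta_{ai}h_a\Big)^2\le\Big\{\kappa\sum_a(1+R\theta_{ai})h_a^2\Big\}\Big\{\kappa\sum_a\frac{\theta_{ai}^2}{1+R\theta_{ai}}\Big\}. \tag{16}$$
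If $R=\Phi_i(\omega)>0$, the first factor equals $1-R$. Comparison with (5) shows that $\Phi_i(\omega)\le R_i$.

When $R_i>0$, equality requires $h_a=(1-R_i)\theta_{ai}/(1+R_i\theta_{ai})$, that is, $\omega_ag_i=(1-R_i)b_{ai}$. Conversely, if $\omega_a=b_{ai}$, then $g_i=1-R_i$ solves the defining equation and gives equality. Thus weights proportional to $(b_{ai})_a$ attain $R_i$, and they are the only ones that do when $R_i>0$.

**Part 1.** Include the uniform $U$ in both $\mathbb P$ and $\mathbb Q$. By rotational invariance, (14) still holds and the law of $D_k$ does not depend on $U$.

Under $\mathbb Q$, condition on all $D_k$, all $X_k$ and all $u_j$ with $j\ne i$. These determine $\hat U$. Let $E_i$ be the orthogonal complement of the $u_j$ with $j\neq i$. On the unit sphere of $E_i$, the conditional density of $u_i$ is proportional to $\exp(u^\top Hu)$, where $H$ is the compression to $E_i$ of $\frac12\sum_{a,k}b_{ai}x_{ak}x_{ak}^\top$.

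Let $P_H$ be the leading rank-$r$ eigenprojector of $H$. The matrix $2H/p$ has the form in Lemma 2, with one spike and weights $b_{ai}$. Hence $u_i^\top P_Hu_i\to R_i$ exponentially under $\mathbb Q$.

The compression of $\hat U\hat U^\top$ to $E_i$ is dominated by a rank-$r$ projector $P$. For $x>0$, Ky Fan's inequality shows that the spectrum of $H+xP$ is majorized by that of $H+xP_H$. The function $H\mapsto\int\exp(u^\top Hu)\,du$ is convex and orthogonally invariant, so it is Schur-convex in the spectrum. Consequently,
$$\mathbb E_{\mathbb Q}\exp(x\|\hat U^\top u_i\|^2)\le\mathbb E_{\mathbb Q}\exp(x\,u_i^\top P_Hu_i).$$

Given $\varepsilon>0$, choose $\delta>0$ such that $\mathbb Q(u_i^\top P_Hu_i>R_i+\varepsilon)\le e^{-\delta p}$ for large $p$. With $x=\delta p$, the right side is at most $2e^{\delta p(R_i+\varepsilon)}$. Fact 2 and (14) now give
$$\mathbb E_{\mathbb P}\|\hat U^\top u_i\|^2\le R_i+\varepsilon+\frac{\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2}{\delta p}=R_i+\varepsilon+o(1).$$

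**Part 2.** The weights (2) make $\omega_a$ proportional to $b_{ai}$. Theorem 1 therefore gives $\|(\hat U^{\rm rw})^\top u_i\|^2\ge R_i-o_p(1)$ for $i>s$, and convergence to one for $i\le s$. The law of these overlaps does not depend on $U$. Part 1 then turns the lower bounds into convergence in probability.

**Part 3.** Both factors in (2) are positive and strictly increasing in $\bar l_a\ge\sqrt c$. For $m=r$, the weights $\alpha^{(i)}$ are therefore all equal exactly when $s=0$. With the equality case above, this proves the first two assertions.

For the last assertion, take $\kappa=\kappa_i^*$ and $R=0$ in (16). This gives $\kappa\sum_ah_a^2\ge1$. Equality forces $h_a=\theta_{ai}$, and hence $\omega_a\propto b_{ai}$. For the one-round estimator with $s\ge1$ the inequality is thus strict. By continuity it persists for slightly larger $\kappa$, where $\Phi_i=0$. ∎

### A.4 Proof of Theorem 3

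The local overlap is a derivative of the logarithm of the top eigenvalue. We need to pass this derivative through both the limit and the expectation. The tool is a finite-sample analogue of the differential equation of Bloemendal and Virág (2013).

Write $u=u_1$, $W=n\tilde\Sigma_k$, $\ell=\lambda_1(W)$ and $q=(u^\top\tilde u_1^k)^2$. Put $\ell_+=(\sqrt n+\sqrt p)^2$, $\beta=l/(1+l)$ and $t=\log(1+l)$. Couple all values of $t$ by $W(t)=e^{tuu^\top/2}W(0)e^{tuu^\top/2}$. By Lemma 1, $\log\ell$ is convex in $t$ with derivative $q$.

**Step 1: an identity.** The likelihood ratio with respect to $t=0$ is $\exp(-nt/2+\beta u^\top Wu/2)$. At $t=0$, the eigenbasis of $W$ may be taken Haar distributed and independent of the spectrum.

Condition on the spectrum and on the direction of the last $p-1$ coordinates of $u$ in this basis. Then $u^\top Wu=\ell-(1-q)\Delta$ for a fixed $\Delta$. The first coordinate has density proportional to $(1-x^2)^{(p-3)/2}e^{\beta\Delta x^2/2}$. The derivative of $x(1-x^2)^{(p-1)/2}e^{\beta\Delta x^2/2}$ integrates to zero over $[-1,1]$, so
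$$\mathbb E\{1-pq+\beta q(\ell-u^\top Wu)\mid\ell\}=0 .$$

Let $H$ be a bounded measurable function of $\ell$. Differentiating the likelihood ratio gives $2l\,\frac d{dt}\mathbb E(Hq)=\mathbb E\{Hq(\beta u^\top Wu-nl)\}$. Combining the two formulas yields
$$2l\,\frac d{dt}\mathbb E(Hq)=\mathbb EH+\mathbb E\Big[Hq\Big\{\beta(\ell-\ell_+)-\frac{(\sqrt p-l\sqrt n)^2}{1+l}\Big\}\Big]. \tag{17}$$

Let $\gamma=\sqrt{p/n}$ and $N=M^2(1+\gamma)^2/\gamma$. Reparametrize by
$$t=\log(1+\gamma)+\frac{\gamma\tau}{(1+\gamma)M},\qquad Y(\tau)=N\log(\ell/\ell_+).$$
The function $Y$ is increasing and convex, $Y(\tau)$ has limit law $\mathcal F_\tau$, and
$$Y'=(1+\gamma)Mq=\{(1+\gamma)p\}^{1/3}q .$$
In these variables, (17) reads
$$\frac d{d\tau}\mathbb E(HY')=c_1\mathbb EH+\mathbb E\big[HY'\{c_2N(e^{Y/N}-1)-c_3\}\big]. \tag{18}$$
The deterministic coefficients satisfy $c_1,c_2\to1/2$ and $0\le c_3\to\tau^2/2$, uniformly for bounded $\tau$. All estimates below are uniform for bounded $\tau$ and large $p$.

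**Step 2: tails.** For integers $j\ge0$, let $a_j(\tau)=\mathbb E(Y';\,j\le Y<j+1)$. Since $Y$ is increasing, $\int a_j\,d\tau\le1$. By (18), $a_j'\ge(j/3-C)a_j$. For $j\ge3C$ it follows that
$$1\ge\int_{\tau+1}^{\tau+2}a_j\ge e^{j/3-C}a_j(\tau). \tag{19}$$

For the lower tail, $Y(\tau)$ dominates its value at $t=0$. Fact 4 therefore gives $\mathbb P(Y\le-x)\le Ce^{-x^3/C}$ for $0\le x\le N$. Since $\ell\ge u^\top W(0)u\sim\chi_n^2$, the Cauchy–Schwarz inequality also gives $\mathbb E(Y^2;\,Y\le-N)\to0$. Hence
$$\lim_{x\to\infty}\limsup_{p\to\infty}\mathbb E(-x-Y)_+^2=0. \tag{20}$$

**Step 3: the mean overlap.** Let $\tau<\tau'$. Clipping $Y$ to $[-x,x]$ reduces the increment $Y(\tau')-Y(\tau)$ by at most
$$\int_\tau^{\tau'}Y'1_{\{Y\ge x\}}+\{-x-Y(\tau)\}_+ .$$
By (19) and (20), this has uniformly small expectation for large $x$. The increments are therefore uniformly integrable, and so is $Y'(\tau)\le Y(\tau+1)-Y(\tau)$. Convergence in law of the clipped variables also gives
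$$G_p(\tau):=\mathbb E\{Y(\tau)-Y(0)\}\to G(\tau),$$
with a finite limit.

Take $H=1$ in (18). By (19) and the boundedness of $G_p'=\mathbb EY'$, we get $0\le G_p''\le C$. Thus $G$ is continuously differentiable and $G_p'\to G'$ locally uniformly.

The same identity gives, for every $x>0$,
$$G_p''\ge\tfrac13-(x+C)G_p'-\mathbb E\{Y'(-x-Y)_+\}.$$
Integrating over $[\tau-1,\tau]$ yields
$$(1+x+C)G_p'(\tau)\ge\tfrac13-\tfrac12\mathbb E\{-x-Y(\tau-1)\}_+^2 .$$
For large $x$, (20) shows that $G'(\tau)>0$.

**Step 4: aggregation.** The spikes in (6) correspond to parameters $\tau_p\to\tau$. Let $B=(\tilde u_1^1,\dots,\tilde u_1^K)$ and $y=B^\top u$. Uniform integrability and the weak law for triangular arrays give, in probability,
$$\max_ky_k^2\to0,\qquad\|y\|^2\to\sigma:=\kappa G'(\tau)/(1+\sqrt c)^{1/3}.$$

The parts of the columns of $B$ orthogonal to $u$ have independent uniform directions. The off-diagonal part of their Gram matrix thus has expected squared Frobenius norm at most $K^2/(p-1)\to0$. Hence
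$$B^\top B=I+yy^\top+o_p(1).$$
The leading right singular vector of $B$ is therefore $\pm y/\|y\|+o_p(1)$, and its squared singular value is $1+\sigma+o_p(1)$. This gives $(u^\top\hat U^{(1)})^2\to\sigma/(1+\sigma)$.

Finally, let $u$ be uniform. Given $B$ and the local spectra, its law is invariant under orthogonal maps fixing the columns of $B$. Every aggregation rule consequently satisfies
$$\mathbb E(u^\top\hat U)^2\le\mathbb E\{y^\top(B^\top B)^{-1}y\}+\frac1{p-K}\to\frac\sigma{1+\sigma}.\qquad∎$$

## Appendix B: Some Useful Results

**Fact 1 (Gaussian concentration).** A $\Lambda$-Lipschitz function of a standard Gaussian vector differs from its median by more than $x$ with probability at most $2e^{-x^2/(2\Lambda^2)}$. If $\Lambda=O(p^{-1/2})$, convergence in probability to a constant is therefore exponential. This applies to the singular values of our normalized data matrices and to averages of Lipschitz functions of them.

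**Fact 2 (Entropy inequality).** For bounded $f$, we have $\mathbb E_{\mathbb P}f\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log\mathbb E_{\mathbb Q}e^f$. Suppose $\mathrm{KL}(\mathbb P\|\mathbb Q)=o(p)$. Taking $f$ to be $\delta p$ times an indicator shows that exponential convergence under $\mathbb Q$ implies convergence in probability under $\mathbb P$.

**Fact 3 (Silverstein and Bai, 1995; Silverstein and Choi, 1995; Bai and Silverstein, 1998).** Let $Z$ be a standard Gaussian matrix with $p+O(1)$ rows and $m$ groups of columns, of sizes $K_a$ with $K_a/p\to\kappa$. Let $\Omega$ be diagonal and equal to $\omega_a>0$ on group $a$. The strictly convex function
$$\zeta(g)=\frac{1+\kappa\sum_ah_a(g)}g,\qquad 0<g<1/\max_a\omega_a,$$
is minimized at the point $g_+$ where $\kappa\sum_ah_a(g_+)^2=1$. Each fixed leading eigenvalue of $p^{-1}Z\Omega Z^\top$ converges in probability to $\zeta(g_+)$. For $g<g_+$, we have $p^{-1}\operatorname{tr}\{\zeta(g)-p^{-1}Z\Omega Z^\top\}^{-1}\to g$ in probability.

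**Fact 4 (Ledoux and Rider, 2010, Theorem 2).** If $W$ is a standard real $p\times p$ Wishart matrix with $n\asymp p$ degrees of freedom, then for $0<\varepsilon\le1$,
$$\mathbb P\{\lambda_1(W)\le(1-\varepsilon)(\sqrt n+\sqrt p)^2\}\le Ce^{-np\varepsilon^3/C}.$$

**Lemma 1 (Overlaps from eigenvalues).** *Let $V$ be a random positive semidefinite matrix of rank at least $j_0$, with ordered eigenvectors $v_j$. Let $u$ be a unit vector and $V(t)=e^{tuu^\top/2}Ve^{tuu^\top/2}$. Then $\log\lambda_1(V(t))$ is convex, and the squared overlap of $u$ with a leading eigenvector of $V(t)$ is a subgradient.*

*Suppose further that, for $j\le j_0$ and all small $|t|$,*
$$\log\{\lambda_j(V(t))/\lambda_j(V)\}\to\chi_j(t)$$
*in probability or exponentially, with $\chi_j$ differentiable at zero. Then $(u^\top v_j)^2\to\chi_j'(0)$ in the same sense.*

*Proof.* Put $o_j=\sum_{a\le j}(u^\top v_a)^2$. Since $V$ dominates its rank-$j$ truncation,
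$$\sum_{a\le j}\log\frac{\lambda_a(V(t))}{\lambda_a(V)}\ge\log\{1+(e^t-1)o_j\}\ge t\,o_j .$$
For $j=1$, applied at every base point, this gives the first assertion. For the second, divide by positive and by negative $t$, and let $p\to\infty$ and then $t\to0$. This shows that $o_j\to\sum_{a\le j}\chi_a'(0)$. Now take differences in $j$. ∎

**Lemma 2 (Weighted spiked Wishart matrices).** *With dimensions and weights as in Fact 3, let*
$$V=p^{-1}\sum_a\omega_a\sum_{k\le K_a}x_{ak}x_{ak}^\top,\qquad x_{ak}\sim N\Big(0,\ I+\sum_{i\le r'}\theta_{ai}u_iu_i^\top\Big),$$
*with independent $x_{ak}$. Here the $\theta_{ai}$ are any fixed positive numbers that decrease strictly in $i$. Define $g_i$ and $\Phi_i$ as in (4), and put $g_j=g_+$ for $j>r'$. For fixed $j$ and $i\le r'$, exponentially,*
$$\lambda_j(V)\to\zeta\{\min(g_j,g_+)\},\qquad(u_i^\top v_j)^2\to1_{\{i=j\}}\Phi_i(\omega).$$
*If each $1+\theta_{ai}$ is multiplied by $e^t$ for one $i$, the logarithm of the $i$-th eigenvalue limit has derivative $\Phi_i(\omega)$ at $t=0$.*

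With one group, $\kappa=1/c$ and $\omega_1=c$, this gives the local limits $\rho_a$ and $q_a$.

*Proof.* We use the finite-rank argument of Benaych-Georges and Nadakuditi (2011). Let $Z$ be the part of the data matrix orthogonal to the spikes, and let $y_i=(u_i^\top x_{ak})_{a,k}$. Put $H=p^{-1}\Omega^{1/2}Z^\top Z\Omega^{1/2}$. The nonzero eigenvalues of $V$ are those of $H+p^{-1}\sum_i\Omega^{1/2}y_iy_i^\top\Omega^{1/2}$.

Fix $z=\zeta(g)$ with $g<g_+$. When $z>\lambda_1(H)$, the number of eigenvalues of $V$ above $z$ equals the number of eigenvalues above one of the matrix
$$\big(p^{-1}y_i^\top\Omega^{1/2}(z-H)^{-1}\Omega^{1/2}y_{i'}\big)_{i,i'\le r'}. \tag{21}$$
By the Schur complement formula, a diagonal entry of $(z-H)^{-1}$ in group $a$ equals
$$z^{-1}\{1-\omega_ap^{-1}\xi^\top(z-V_-)^{-1}\xi\}^{-1}.$$
Here $\xi$ is the corresponding column of $Z$, and $V_-$ is $p^{-1}Z\Omega Z^\top$ with that column removed. By Fact 3 this entry tends to $1/\{z(1-\omega_ag)\}$. The entries are exchangeable within groups and, with probability tending to one, uniformly bounded. Their group averages therefore have the same limits.

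The $y_i$ are independent of each other and of $H$. Hence (21) converges to the diagonal matrix with entries
$$\frac{\kappa\sum_a(1+\theta_{ai})h_a(g)}{1+\kappa\sum_ah_a(g)} .$$
The $i$-th entry exceeds one exactly when $g>g_i$. Since $g_1<\dots<g_{r'}$ and $\lambda_j(V)\ge\lambda_j(H)$, the eigenvalue limits follow. Fact 1 makes the convergence exponential.

After the change of spike, $g_i$ solves $\kappa\sum_a\{e^t(1+\theta_{ai})-1\}h_a=1$. Using $dh_a/d\log g=h_a(1+h_a)$, we find at $t=0$ and $g=g_i$ that
$$\frac{d\log g_i}{dt}=-\frac{1+\kappa\sum_ah_a}{1+\kappa\sum_a\theta_{ai}h_a^2},\qquad\frac{d\log\zeta}{d\log g}=-\frac{1-\kappa\sum_ah_a^2}{1+\kappa\sum_ah_a}.$$
Their product is $\Phi_i$ when $g_i<g_+$. When $g_i\ge g_+$, the derivative of the limit is zero, because $\zeta'(g_+)=0$. Lemma 1 gives the overlaps. ∎

Writing densities such as (7) as conditioned Gaussian laws is standard (Kume et al., 2013). The next bound is in the spirit of Diaconis and Freedman (1987).

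**Lemma 3 (Conditioning on a Gram matrix).** *Let $w=(w_1,\dots,w_{r'})$ have independent columns $N(0,C_i)$ in $\mathbb R^d$, where $\operatorname{tr}C_i=d$ and the spectra lie in $[1/C_0,C_0]$. Let $F$ be an orthonormal $m$-frame. Given $w^\top w=dI$, the density of $F^\top w$ is at most $1+\varepsilon_d$ times its unconditional density. Here $\varepsilon_d\to0$ depends only on $C_0$, $m$ and $r'$.*

*Proof.* Let $\pi$ be the density of $(w^\top w-dI)/\sqrt d$ on symmetric matrices, and let $\pi(\cdot\mid y)$ be its density given $F^\top w=y$. The bounds below show that both are continuous. By Bayes' formula, the density ratio in question is $\pi(0\mid y)/\pi(0)$.

For symmetric $T$, let $\tau_j$ be the eigenvalues of $\mathcal C^{1/2}(T\otimes I_d)\mathcal C^{1/2}$, where $\mathcal C=\bigoplus_iC_i$. They sum to $d\operatorname{tr}T$ and have modulus at most $C_0\|T\|$. At least $d$ of them, all of one sign, have modulus at least $\|T\|/C_0$. The characteristic function of $\pi$ is
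$$\prod_j(1-2\mathrm i\tau_j/\sqrt d)^{-1/2}e^{-\mathrm i\tau_j/\sqrt d}=\exp\Big(-\sum_j\tau_j^2/d\Big)+o(1).$$

Conditioning on $F^\top w$ compresses this quadratic form to a subspace of codimension $mr'$ and adds linear and constant terms. These added terms cannot increase the modulus of the characteristic function. That modulus is therefore at most
$$\prod_j(1+4\tau_j'^2/d)^{-1/4}=\exp\Big(-\sum_j\tau_j^2/d\Big)+o(1),$$
where the $\tau_j'$ interlace the $\tau_j$ and do not depend on $y$.

Both products are bounded in modulus by $\{1+4\|T\|^2/(C_0^2d)\}^{-(d-mr')/4}$. For large $d$ this is dominated by a fixed integrable function. By Fourier inversion,
$$\pi(0)=I_d+o(1),\qquad\sup_y\pi(0\mid y)\le I_d+o(1),$$
where $I_d$ is a fixed multiple of $\int\exp(-\sum_j\tau_j^2/d)\,dT$. This integral is bounded away from zero, which proves the lemma. ∎
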